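# Mediated Deep Learning Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nash equilibria of the deep learning game of Schuurmans and Zinkevich are the KKT points of a neural network. We ask what its *correlated* equilibria compute. A mediator whose signals form a Markov chain makes the network wider: the equilibria of a width-one game become exactly the KKT points of a widened network. A general mediator also separates the point at which a gate is linearized from the point at which it is evaluated. Every correlated equilibrium predicts like a network of such *tangent units*, with the original depth and weight bound. The best correlated equilibrium matches the globally optimal tangent network of unlimited width, up to a factor in the weight bound that tends to 1 for wide games and is at most 6 at width one. Consequently, with $L$ softplus layers and weight bound $\beta>1$, Nash equilibria can memorize at most $e^{O(L)}$ examples and correlated equilibria $\beta^{L^2+O(L)}$, while coarse correlated equilibria can memorize arbitrarily many.

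## 1 Introduction

Schuurmans and Zinkevich [15] reduce the training of a neural network to a game in which *protagonists* choose weights, *zannis* linearize the gates, and an *antagonist* linearizes the loss. They characterize its Nash equilibria, and then train the protagonists by regret minimization. In a general game, however, regret minimization only guarantees a correlated or coarse correlated equilibrium [8, 10]. Such an equilibrium need not be a random choice of a network, because a zanni who is uncertain about its input will linearize its gate in the wrong place. It is therefore not obvious what model, if any, a correlated equilibrium represents.

Our main contribution is to identify that model for layered networks with the $L_1$ constraints used in [15]. It has the original depth and unlimited width, and each of its units evaluates a tangent line of the gate. We show that every correlated equilibrium predicts like such a network. In the other direction, we construct exact equilibria that attain its *global* optimum under a slightly smaller constraint. These descriptions also yield the memorization capacity of correlated equilibria, whose logarithm is quadratic in the depth.

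The closest earlier work on correlation is that of Balduzzi [3], who connects coarse correlated equilibria of *gated games* to critical points of rectifier networks. There the gates are determined by the weights. The effects found here arise because the gates are players with their own information. We know of no previous characterization of the correlated equilibria of the game in [15].

## 2 Locally Mediated Games

We begin with a restricted kind of mediator, for which the answer is an ordinary neural network. First we fix the setting.

**Layered Network** There are $T$ training examples, and input $i\in I$ carries the vector $x_i\in\mathbb R^T$ of its values on them. Products of vectors, and scalar functions of vectors, are taken coordinatewise. The network has hidden layers $V_1,\dots,V_L$, where $L\ge1$, and a layer $V_{L+1}$ of $n$ outputs. Each vertex of $V_l$ has an edge from every vertex of $V_{l-1}\cup I_l$. Here $V_0=\emptyset$ and $I_1=I$, and the remaining sets $I_l\subseteq I$ allow for bias edges. The **width** is $k=\min_{1\le l\le L}|V_l|$. The **chain** is the network with one vertex in each of $V_1,\dots,V_{L+1}$ and with $I_l=\emptyset$ for $l\ge2$.

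Hidden vertices use a convex differentiable gate $f$, while inputs and outputs use the identity. A prediction $\hat y\in(\mathbb R^T)^n$ has loss $\Phi(\hat y)=T^{-1}\sum_t\ell_t(\hat y_{\cdot t})$, where each $\ell_t:\mathbb R^n\to\mathbb R$ is convex and differentiable.

**DLG (Deep Learning Game [15])** *Actions:* The protagonist at a non-input vertex $v$ picks incoming weights with $\|\theta(\cdot,v)\|_1\le\beta$. The zanni at $v$ picks $q_v,d_v\in\mathbb R^T$ so that each line $z\mapsto q_{vt}z+d_{vt}$ lies below the gate at $v$. The antagonist picks an affine minorant $z\mapsto a_t^\top z+b_t$ of each $\ell_t$. *Utilities:* Put $z_i=x_i$ at the inputs, and recursively define
$$z_v=\sum_u\theta(u,v)U_u\quad(v\notin I),\qquad U_v=d_v+q_vz_v .$$
The zanni at $v$ receives $\sum_tU_{vt}$. The antagonist receives $U^a=T^{-1}\sum_t(b_t+\sum_{o\in V_{L+1}}a_{ot}U_{ot})$, and each protagonist receives $U^p=-U^a$.

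A **mediator** draws correlated random signals and shows one privately to each player. A strategy is a bounded measurable map from a player's signal to its action. A **correlated equilibrium** [2] is a mediator together with strategies from which no player gains in expectation by deviating. In a **coarse correlated equilibrium**, only deviations to a constant action must be unprofitable. The **prediction** of an equilibrium is $\hat y=(\mathbb E U_o)_{o\in V_{L+1}}$, and its **loss** is $\mathbb EU^a$. For a pure Nash equilibrium these are the network's output and training loss [15, Lemma 3].

On the chain, we index players by their layer. A **local mediator** draws a finite-state Markov chain $j_0,j_1,\dots,j_{L+1}$, with $j_0$ and $j_{L+1}$ constant. Zanni $l$ sees $j_l$, protagonist $l$ sees $(j_{l-1},j_l)$, and the other players see nothing. The protagonists' strategies are then tables $\theta_1(j)$ and $\theta_l(i,j)$, which we can read as the parameters of a larger network.

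**WLP (Widened Learning Problem)** Given a local mediator, place one unit in layer $l$ for each possible value $j$ of $j_l$, with pre-activation
$$c_1(j)=\sum_{i\in I}\theta_1(j)_i\,x_i,\qquad c_l(j)=\sum_i\Pr(j_{l-1}=i\mid j_l=j)\,\theta_l(i,j)\,f(c_{l-1}(i)).$$
Minimize $\Phi(c_{L+1})$ subject to $\|\theta_1(j)\|_1\le\beta$ and $|\theta_l(i,j)|\le\beta$.

**Theorem 1** *(1) Given a local mediator, strategies form a correlated equilibrium of the chain iff $\theta$ is a KKT point of the WLP, each hidden zanni $l$ plays the tangent at $c_l(j_l)$, the other zannis play the identity, and the antagonist plays the tangent at $c_{L+1}$. (2) The least equilibrium loss over all local mediators equals the least loss of any network obtained by widening the hidden layers of the chain, keeping the $L_1$ bound $\beta$ at each vertex.*

Proofs are in the appendices. With constant signals, part (1) is the Nash correspondence of [15] for the chain.

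## 3 Mediated Deep Learning Games

A general mediator can do more. A zanni linearizes $f$ at the *expected* input $c$, given its signal, while the protagonists above it may know something about the *actual* input $z$. They can therefore extract the value
$$\varphi(c,z)=f(c)+f'(c)(z-c)$$
with $z\ne c$. This suggests the following model.

**Tangent Network** A tangent network has the same $L$, $n$ and sets $I_l$ as the given network, and hidden layers of any finite sizes. Each hidden unit has value weights $\theta$ and *anchor* weights $\theta'$. If its parents have outputs $h_u$, it outputs $\varphi(\sum_u\theta'_uh_u,\sum_u\theta_uh_u)$. Output units compute $\sum_u\theta_uh_u$. Setting $\theta'=\theta$ recovers an ordinary unit.

**TLP (Tangent Learning Problem)** Given $\rho\in[0,1]$, minimize $\Phi$ over tangent networks with $\|\theta\|_1\le\beta$ and $\|\theta'\|_1\le\rho\beta$ at every unit. We call this problem TLP$(\beta,\rho)$ and write $\Lambda(\beta,\rho)$ for its minimum, which is attained (Lemma 9).

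We can now state the main result.

**Theorem 2 (DLG Correlated Equilibrium)** *(1) The prediction of every correlated equilibrium is that of a tangent network feasible for TLP$(\beta,1)$, and its loss is at least $\Lambda(\beta,1)$.*

*(2) Suppose $k\ge2(n+L-1)$, and let $\rho=1-2(n+L-1)/k$. For every global minimizer of TLP$(\beta,\rho)$ there is a finitely supported correlated equilibrium with the same prediction and loss.*

**Corollary 3** *As $k\to\infty$ with the rest of the problem fixed, the infimum of the loss over correlated equilibria tends to $\Lambda(\beta,1)$.*

For the 784-1024-1024-10 architecture of [15], part (2) already gives $\rho>0.978$.

To make a zanni anchor at $c$ while evaluating at $z$, the mediator supplies the input $z$ only occasionally. At other times it supplies a compensating input, so that the average is $c$. The layer above is told which vertex currently holds $z$, and reads only that one. The protagonists at unread vertices are indifferent, and global optimality removes every other incentive to deviate. The resulting loss in $\rho$ cannot be avoided in general.

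**Proposition 4** *There is a problem with $L=n=1$ for which, at every width $k\ge8$, the least loss of a correlated equilibrium is exactly $\Lambda(\beta,1-2/k)$, and $\Lambda(\beta,\rho)$ is strictly decreasing in $\rho$.*

In the chain there is no second vertex to read. A different construction hides the compensating inputs behind random signs, and loses only a constant factor in $\beta$ at any depth.

**Theorem 5** *The chain has a finitely supported correlated equilibrium whose loss lies between $\Lambda(\beta,1)$ and $\Lambda(\beta/6,1)$.*

### 3.1 Learning Algorithms

The algorithms of [15] let the zannis best respond on every round. Suppose instead that the zannis learn. A player's **swap regret** is the most it could have gained in total by applying one fixed map to all of its past actions. **External regret** allows only constant maps. Theorem 2(1) is stable under small swap regret, however the other players behave.

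**Theorem 6** *Suppose the inputs lie in $[-1,1]$, $|f'|\le1$, and $f'$ is Lipschitz. If every zanni has swap regret at most $\epsilon KT$ after $K$ rounds, then the time averages $\bar U_o$ of the outputs satisfy*
$$T^{-1}\|\bar U_o-\hat y_o\|_1\le C(\epsilon+\sqrt\epsilon)$$
*for the prediction $\hat y$ of some network feasible for TLP$(\beta,1)$. The constant $C$ depends only on the graph, $f$ and $\beta$.*

The next theorem shows that external regret gives no such guarantee.

### 3.2 Evaluating Capacity

To compare the solution concepts, consider the chain with squared loss and the gate used in [15], $f(z)=\tau\ln(1+e^{z/\tau})$. The **capacity** of a class of equilibria is the supremum of the $T$ with the following property: there are $T$ examples in $[-1,1]^T$ such that, for every labeling $y\in\{\pm1\}^T$, the class contains an equilibrium of loss zero.

**Theorem 7** *Fix $\beta>1$ and $\tau>0$, and let $L\to\infty$.*

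1. *Locally mediated equilibria, which include the pure Nash equilibria, have capacity at most $e^{O(L)}$.*
2. *Correlated equilibria have capacity $\exp(L^2\ln\beta\pm O(L))$.*
3. *Coarse correlated equilibria have infinite capacity as soon as $\beta(\beta^L/2-\tau\ln2)\ge1$.*

The gap between (1) and (2) shows that correlation provides more than width. On the inputs constructed for (2), a mediated chain fits every labeling exactly. Yet the best ordinary network of any width, with the same $L$ and $\beta$, has loss $1-o(1)$ on average over labelings.

The equilibrium in (3) is uniform on four joint actions, and it works even when all examples have the same input. For the values $\beta=10$ and $\tau=1/2$ used in [15], one hidden unit suffices. Cycling through these four actions gives every player vanishing average external regret.

## 4 Related Work

The relation between mixtures and width is well known. It underlies convex neural networks [6] and the minimax theorem of [9], where a mixture of networks is replaced by one larger network. The Markov chain in the proof of Theorem 1(2) is a version of the path sampling representation of Barron and Klusowski [4]. Theorem 1 adds that the incentive constraints of such a chain are the KKT conditions of the wide network.

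Units with separate gating and value weights were studied in [7, 13], and linearized units are also familiar from the neural tangent kernel [11]. Here they arise from the equilibrium conditions. Inducing a belief by pooling a favorable state with a compensating one is the basic device of Bayesian persuasion [12]. Our constructions must also make the players who produce and use those states willing to comply. The upper bounds in Theorem 7 follow the layerwise method of Bartlett and Mendelson [5].

In games with a smooth concave potential and compact convex action sets, correlated equilibria are mixtures of potential maximizers [14], so correlation cannot improve the potential. The DLG behaves very differently. Recent work on regret matching as an optimizer, such as [1], studies convergence to KKT points, which corresponds to zannis who always best respond.

## 5 Conclusion

For layered networks with $L_1$ constraints, correlation removes the limit on width and gives each unit a second set of weights, while preserving the depth and the weight bound. Coarse correlation can remove the limit on capacity altogether. Our constructions start from a global optimum, and every poor KKT point remains a correlated equilibrium. Whether a natural learning process selects the good equilibria is left open.

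## A Proofs for Section 2 (Local Mediators)

Since $f$ is convex and differentiable, $f'$ is continuous.

**Fact 8 (Best Responses)** *The zanni at $v$ is best responding iff it almost surely plays the tangent at $c_v=\mathbb E[z_v\mid\text{its signal}]$. In that case $U_v=\varphi(c_v,z_v)$ at a hidden vertex, and $U_v=z_v$ at an input or output. If the antagonist is best responding, the loss is at least $\Phi(\hat y)$. An antagonist with no signal has the tangent at $\hat y$ as its unique best response, and the loss is then $\Phi(\hat y)$.*

**Proof:** The zanni's action does not affect $z_v$. Its conditional utility on example $t$ is therefore the value of its line at $c_{vt}$, and the tangent is the only affine minorant that maximizes this value. The same argument applies to the antagonist, who can always earn $\Phi(\hat y)$ by playing the tangent at $\hat y$. ■

In all constructions below, the input and output zannis play the identity, and the antagonist has no signal.

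**Proof (of Theorem 1):** (1) Let $\mathbb E_l$ denote expectation given $(j_l,\dots,j_{L+1})$, so that $\mathbb E_l\mathbb E_{l-1}=\mathbb E_l$. By the Markov property, $\mathbb E_l$ agrees with $\mathbb E[\,\cdot\mid j_l]$ on functions of $(j_0,\dots,j_l)$. Writing $c_l$ for $c_l(j_l)$, we have $c_1=z_1$ and
$$c_l=\mathbb E_l[\theta_lf(c_{l-1})]\qquad(l\ge2).\tag{1}$$
If $\mathbb E_{l-1}z_{l-1}=c_{l-1}$ and zanni $l-1$ plays the tangent at $c_{l-1}$, then
$$\mathbb E_lz_l=\mathbb E_l\big[\theta_l\,\mathbb E_{l-1}\varphi(c_{l-1},z_{l-1})\big]=c_l .$$
By induction and Fact 8, the zannis and the antagonist all best respond iff they play as stated. Assume that they do.

Let protagonist $r$ add $\Delta$ to her table, with all other strategies fixed. The resulting changes $\delta_l$ in $z_l$ satisfy $\delta_l=\theta_lf'(c_{l-1})\delta_{l-1}$ for $l>r$. Let $\dot c_l$ be the derivative of $c_l$ in the direction $\Delta$. If $r=1$ then $\dot c_1=\delta_1$. If $r\ge2$ then
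$$\dot c_r=\mathbb E_r[\Delta f(c_{r-1})]=\mathbb E_r[\Delta U_{r-1}]=\mathbb E_r\delta_r.$$
Differentiating (1) gives $\dot c_l=\mathbb E_l[\theta_lf'(c_{l-1})\dot c_{l-1}]$ for $l>r$, so $\dot c_l=\mathbb E_l\delta_l$ by induction. Her expected gain is thus $-\langle\nabla\Phi(c_{L+1}),\dot c_{L+1}\rangle$, the negative of the directional derivative of the WLP objective. The feasible set is a product of polytopes, one for each protagonist. Hence nobody gains iff $\theta$ is a KKT point.

(2) Each unit of a WLP network has incoming weights of $L_1$ norm at most $\beta$, which gives one inequality. For the other, the predictions of widened chains form the set $Y_{L+1}$, where
$$Y_1=\operatorname{conv}\{\pm\beta x_i:i\in I\},\qquad Y_{l+1}=\operatorname{conv}\{\pm\beta f(c):c\in Y_l\}.$$
These sets are compact, so some finite network is optimal. Let its weights be $W_l(i,j)$.

Generate a Markov chain on its units backwards from the output, using transition probabilities $P_l(i\mid j)\ge|W_l(i,j)|/\beta$. This is possible because of the $L_1$ bound. Discard units that are never visited, since they do not affect the output. Set $\theta_l(i,j)=W_l(i,j)/P_l(i\mid j)$ on transitions of positive probability, and keep the first-layer weights. This $\theta$ reproduces the optimal network. It is therefore a global minimizer of the WLP, hence a KKT point, and part (1) applies. ■

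## B Proofs for Section 3 (Wide Games)

Given $\beta$ and $\rho$, put $X_l=\{x_i:i\in I_l\}$ and $H_0=\emptyset$, and define
$$Z_l=\operatorname{conv}\{\pm\beta h:h\in H_{l-1}\cup X_l\},\qquad H_l=\{\varphi(c,z):c\in\rho Z_l,\ z\in Z_l\}.$$

**Lemma 9** *Each $Z_l$ is compact, convex and symmetric. The predictions feasible for TLP$(\beta,\rho)$ form the set $Z_{L+1}^n$.*

**Proof:** Compactness follows inductively from the continuity of $\varphi$. In a feasible network, induction shows that units in layer $l$ have value inputs in $Z_l$ and anchors in $\rho Z_l$. Conversely, each point of $Z_l$ is a finite convex combination, so it is realized by placing finitely many networks of smaller depth side by side. ■

**Proof (of Theorem 2(1)):** Take $\rho=1$. We have $z_v\in Z_1$ for $v\in V_1$. Suppose $z_v\in Z_l$ almost surely for all $v\in V_l$, where $l\le L$. The conditional expectations $c_v$ also lie in $Z_l$, so $U_v\in H_l$ by Fact 8. Therefore $z_{v'}\in Z_{l+1}$ for all $v'\in V_{l+1}$. It follows that $\hat y\in Z_{L+1}^n$, and the loss is at least $\Phi(\hat y)\ge\Lambda(\beta,1)$. ■

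**Proof (of Theorem 2(2)):** Let $\hat y$ minimize $\Phi$ over $Z_{L+1}^n$, and let the antagonist play the tangent at $\hat y$. For a joint action, define the backpropagated vectors
$$g_o=-\nabla_o\Phi(\hat y)\quad(o\in V_{L+1}),\qquad g_u=q_u\sum_{v\in V_{l+1}}\theta(u,v)g_v\quad(u\in V_l).$$
If the protagonist at $v$ alone deviates and changes $z_v$ by $\delta$, then $U^p$ changes by exactly $\langle g_v,\delta\rangle$.

*Construction.* The mediator works in stages $l=L+1,\dots,1$. When stage $l$ begins, it has fixed the actions of the zannis in $V_l$ and of all players in higher layers. The vectors $g_v$ for $v\in V_l$ are therefore determined. It maintains the following invariant.

> $(\ast)$ The layer $V_l$ is partitioned into $N\le n+L+1-l$ groups. Each group has a *target* in $Z_l$, which maximizes $\langle g_v,\cdot\rangle$ over $Z_l$ for every $v$ in that group.

Write $\zeta_v$ for the target of the group containing $v$. Initially each output $o$ is its own group, with target $\hat y_o$. Then $(\ast)$ is the first-order optimality condition for $\hat y$. Stage $l$ has three steps, using fresh independent randomness.

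1. Write the target of group $j$ as a finite convex combination, with positive coefficients, of points $\beta\xi h$, where $\xi=\pm1$ and $h\in H_{l-1}\cup X_l$. Draw one term $\beta\xi_jh_j$ with these probabilities. If $h_j\in X_l$, set $\alpha_j=w_j=0$. Otherwise fix $\alpha_j\in\rho Z_{l-1}$ and $w_j\in Z_{l-1}$ with $h_j=\varphi(\alpha_j,w_j)$.

2. If $l\ge2$, put $\eta=N/|V_{l-1}|$. Draw a uniform injection $\pi:\{1,\dots,N\}\to V_{l-1}$ and a uniform index $J\in\{1,\dots,N\}$. Each vertex $\pi(j)$ becomes its own group, with anchor $\alpha_j$ and target $w_j$. The other vertices form one group, with anchor $\alpha_J$ and target
$$w'_J=\frac{\alpha_J-\eta w_J}{1-\eta}.$$
The zanni at $u\in V_{l-1}$ is shown only its anchor $c_u$, and plays the tangent there.

3. Each protagonist in group $j$ puts weight $\beta\xi_j$ on one parent and zero on the others. This parent is an input carrying $h_j$ if $h_j\in X_l$, and is $\pi(j)$ otherwise. She is shown only her action.

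*The invariant is preserved.* There are $N+1$ new groups. For $l\ge2$ we have $N\le n+L-1$, and so $\rho+\eta\le1-\eta$. Since $Z_{l-1}$ is convex and symmetric, $w'_J\in Z_{l-1}$.

A vertex $u$ with no nonzero outgoing weight has $g_u=0$, so its target is trivially a maximizer. Any other vertex is $u=\pi(j)$ with $h_j=\varphi(\alpha_j,w_j)$, and then
$$g_u=\beta\xi_jf'(\alpha_j)\sum_{v\in\text{group }j}g_v .$$
Fix $v$ in group $j$. Its target maximizes $\langle g_v,\cdot\rangle$ over $Z_l$, hence so does every term of the convex combination in Step 1. For any $w\in Z_{l-1}$ we have $\beta\xi_j\varphi(\alpha_j,w)\in Z_l$, and therefore
$$\langle\beta\xi_jf'(\alpha_j)g_v,\ w_j-w\rangle\ge0.$$
Summing over the group proves $(\ast)$ for $u$.

*Targets are met on average.* Let $\mathcal G_l$ denote the choices made before stage $l$, and $\mathcal G_0$ all the choices. We claim that
$$\mathbb E[z_v\mid\mathcal G_l]=\zeta_v\qquad(v\in V_l).\tag{2}$$
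For $l=1$ this follows from Steps 1 and 3. If it holds for layer $l-1$, then
$$\mathbb E[U_u\mid\mathcal G_{l-1}]=\varphi(c_u,\zeta_u)\in H_{l-1}\qquad(u\in V_{l-1}).\tag{3}$$
Hence $\mathbb E[z_v\mid\mathcal G_{l-1}]=\beta\xi_jh_j$ for $v$ in group $j$, and averaging over stage $l$ gives (2). In particular, the prediction is $\hat y$. By Fact 8 the antagonist is best responding, and the loss is $\Phi(\hat y)$.

*The zannis best respond.* Fix $u\in V_{l-1}$, and condition on $\mathcal G_l$ and Step 1. Say that $u$ has label $j$ if $u=\pi(j)$, or if $u$ is outside the range of $\pi$ and $J=j$. These two events have probabilities $\eta/N$ and $(1-\eta)/N$. Given label $j$, the anchor is $\alpha_j$, and the expected target is $\eta w_j+(1-\eta)w'_j=\alpha_j$. Together with (2), this gives $\mathbb E[z_u\mid c_u]=c_u$, and Fact 8 applies.

*The protagonists best respond.* Let $v\in V_l$ be in group $j$, and allow her to see all of $\mathcal G_{l-1}$, which determines her action and $g_v$. By (3), any feasible weights give $z_v$ a conditional mean in $Z_l$. Her recommended weights give the mean $\beta\xi_jh_j$, which maximizes $\langle g_v,\cdot\rangle$ over $Z_l$. So she cannot gain, even with this extra information. ■

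**Proof (of Corollary 3):** Take an optimal network for TLP$(\beta,1)$ and multiply its anchor weights by $\rho$. The result is feasible for TLP$(\beta,\rho)$, and its loss is continuous in $\rho$. Hence $\Lambda(\beta,\rho)\to\Lambda(\beta,1)$ as $\rho\to1$. Now apply both parts of Theorem 2. ■

**Proof (of Proposition 4):** Take one example with the single input $1$. Let $I_2=\emptyset$, $\beta=1$, $f(z)=z^2$ and $\ell_1(z)=(z-3)^2$. Then $\varphi(c,z)=2cz-c^2$, so the largest point of $Z_2$ is $\rho^2+2\rho$. Thus $\Lambda(1,\rho)=(3-\rho^2-2\rho)^2$, which is strictly decreasing. Put $\rho=1-2/k$. By Theorem 2(2) and Fact 8, it suffices to show that $\hat y\le\rho^2+2\rho$ in every correlated equilibrium.

Let $\lambda=3\rho^2+2\rho-2$, which is at least $1$ for $k\ge8$. The $L_1$ constraint gives
$$\hat y\le\lambda+\sum_{u\in V_1}\mathbb E(|U_u|-\lambda)_+ .$$
Condition on the signal of zanni $u$, and let $c=c_u$. By symmetry assume $c\ge0$. The function $z\mapsto(|2cz-c^2|-\lambda)_+$ is convex and vanishes at $z=1$. On $[-1,1]$ it is therefore at most $\frac{1-z}{2}(c^2+2c-\lambda)_+$. Since $z_u$ has conditional mean $c$, the conditional expectation is at most $\psi(c)_+$, where
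$$\psi(c)=\tfrac12(1-c)(c^2+2c-\lambda).$$
This function is concave on $[0,1]$ and satisfies $\psi'(\rho)=0$. Its maximum there is $\psi(\rho)=(\rho^2+2\rho-\lambda)/k\ge0$. Summing over the $k$ vertices gives the bound. ■

## C Mediating the Chain

Let $S_1=\operatorname{conv}\{\pm\beta x_i:i\in I\}$, and let $S_{l+1}$ be the convex hull of the points $\pm\beta h$ with
$$h=f(c)\quad\text{or}\quad h=\tfrac12f'(c/2)\,w,\qquad c,w\in S_l .$$
These sets are compact, convex and symmetric.

A **plan** of depth $l$ is a finitely supported distribution over feasible weights $\theta_1,\dots,\theta_l$ and anchors $c_1,\dots,c_{l-1}$. Zanni $r$ plays the tangent at $c_r$, so that $z_{r+1}=\theta_{r+1}\varphi(c_r,z_r)$. For $g\in\mathbb R^T$, call the plan **$g$-stable** if

- (a) $\mathbb E[z_r\mid c_r]=c_r$ for all $r<l$, and
- (b) no protagonist $r\le l$ can increase $\mathbb E\langle g,z_l\rangle$ by replacing $\theta_r$ with a feasible function of $\theta_r$.

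Each condition is preserved when plans satisfying it are mixed.

**Lemma 10** *If $\zeta$ maximizes $\langle g,\cdot\rangle$ over $S_l$, there is a $g$-stable plan of depth $l$ with $\mathbb Ez_l=\zeta$.*

**Proof:** For $l=1$, use a deterministic $\theta_1$ with $z_1=\zeta$. Assume the lemma for $l$, and let $\zeta$ be a maximizer over $S_{l+1}$. It is a convex combination of maximizers of the form $\beta\xi h$ with $\xi=\pm1$. By mixing plans, we may assume $\zeta=\beta\xi h$.

*Case 1: $h=f(c)$.* The point $c$ maximizes $\langle g,\beta\xi f(\cdot)\rangle$ over the convex set $S_l$. By first-order optimality, it also maximizes $\langle g',\cdot\rangle$ there, where $g'=\beta\xi f'(c)g$. Extend the plan for $(g',c)$ by $c_l=c$ and $\theta_{l+1}=\beta\xi$. Then (a) holds and $\mathbb Ez_{l+1}=\zeta$.

For the lower protagonists, $\langle g,z_{l+1}\rangle$ equals $\langle g',z_l\rangle$ plus a constant, so they cannot gain. If protagonist $l+1$ plays $\theta'$, she obtains the mean $\theta'f(c)\in S_{l+1}$, so she cannot gain either.

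*Case 2: $h=\frac12f'(c/2)w$.* Now $w$ maximizes $\langle g',\cdot\rangle$ over $S_l$, where $g'=\beta\xi f'(c/2)g$. Always set $c_l=c/2$, and mix three branches:

| Probability | Plan of depth $l$ for | $\theta_{l+1}$ |
|---|---|---|
| $1/4$ | $(g',w)$ | $\beta\xi$ |
| $1/4$ | $(-g',-w)$ | $-\beta\xi$ |
| $1/2$ | $(0,c)$ | $\pm\beta$, by an independent fair coin |

Then $\mathbb Ez_l=c/2$, which gives (a), and
$$\mathbb Ez_{l+1}=\tfrac14\beta\xi\big(\varphi(c/2,w)-\varphi(c/2,-w)\big)=\zeta .$$
Suppose a lower protagonist deviates and changes $z_l$ by $\delta$. Her expected gains within the three branches are $\mathbb E\langle g',\delta\rangle$, $\mathbb E\langle-g',\delta\rangle$ and $0$. None is positive, by the stability of the respective plans.

Any deviation of protagonist $l+1$ is a map $\{\pm\beta\}\to[-\beta,\beta]$. It can be written as $\theta\mapsto s\theta+s'\beta$ with $|s|+|s'|\le1$. The resulting mean is $s\zeta+s'\beta f(c/2)\in S_{l+1}$, so she cannot gain. ■

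**Corollary 11** *Every minimizer $\hat y$ of $\Phi$ over $S_{L+1}$ is the prediction of a finitely supported correlated equilibrium of the chain, with loss $\Phi(\hat y)$.*

**Proof:** Apply Lemma 10 with $g=-\nabla\Phi(\hat y)$. Show each protagonist her weights and each hidden zanni its anchor, and let the antagonist play the tangent at $\hat y$. Then $U^p$ equals $\langle g,z_{L+1}\rangle$ plus a constant. Stability and Fact 8 give the result. ■

**Proof (of Theorem 5):** Let $Z_l$ be the sets of Appendix B for the parameters $(\beta/6,1)$. We claim that $Z_l\subseteq\frac12S_l$, which is clear for $l=1$. If $c,z\in\frac12S_l$, then $c$, $2c$ and $z-c$ all lie in $S_l$. Therefore
$$\beta\varphi(c,z)=\beta f(c)+2\cdot\beta\cdot\tfrac12f'(2c/2)(z-c)\in3S_{l+1}.$$
Dividing by $6$ proves the claim for $l+1$. Corollary 11 now gives an equilibrium of loss at most $\Lambda(\beta/6,1)$. The lower bound is Theorem 2(1). ■

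## D Swap Regret

**Proof (of Theorem 6):** Choose a round uniformly at random, and treat each zanni's action as its signal. Write $\|X\|=T^{-1}\mathbb E\|X\|_1$, and let $M$ be a Lipschitz constant of $f'$. At inputs and outputs, read $f$ as the identity in what follows.

Put $c_v=\mathbb E[z_v\mid q_v,d_v]$ and $s_v=f(c_v)-d_v-q_vc_v\ge0$. By Fact 8 the swap regret at $v$ is $KT\|s_v\|$, so $\|s_v\|\le\epsilon$. In each coordinate, the zanni's line lies below $f$. This implies $|q|\le1$, and also
$$(q-f'(c))\,r-\tfrac M2r^2\le s\qquad\text{for all }r\in\mathbb R .$$
Hence $|q-f'(c)|\le\sqrt{2Ms}$.

Keeping the same weights and signals, define starred variables by $z_i^*=x_i$ at the inputs and
$$z_v^*=\sum_u\theta(u,v)U_u^*,\qquad c_v^*=\mathbb E[z_v^*\mid q_v,d_v],\qquad U_v^*=\varphi(c_v^*,z_v^*).$$
As in the proof of Theorem 2(1), $z_v^*\in Z_l$ for $v\in V_l$, with $\rho=1$. So $\hat y=(\mathbb EU_o^*)_o$ is feasible for TLP$(\beta,1)$. Moreover, all coordinates of $z_v^*$ and $c_v^*$ are bounded by some $B$ depending only on $L$, $f$ and $\beta$.

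At each vertex,
$$U-U^*=f(c)-f(c^*)-s+q\big((z-z^*)-(c-c^*)\big)+(q-f'(c^*))(z^*-c^*).$$
Jensen's inequality gives $\|c-c^*\|\le\|z-z^*\|$ and $\|\sqrt s\|\le\sqrt\epsilon$. Consequently
$$\|U_v-U_v^*\|\le\epsilon+2B\sqrt{2M\epsilon}+(3+2BM)\|z_v-z_v^*\|.$$
Also $\|z_v-z_v^*\|\le\beta\sum_u\|U_u-U_u^*\|$, where the sum is over the parents of $v$. Induction over the layers gives $\|U_o-U_o^*\|\le C(\epsilon+\sqrt\epsilon)$, and the theorem follows because $\bar U_o=\mathbb EU_o$. ■

## E Capacity

For a bounded set $S\subseteq\mathbb R^T$, let $G(S)=T^{-1}\mathbb E\sup_{s\in S}\langle\gamma,s\rangle$, where $\gamma$ is a standard Gaussian vector. Taking convex hulls does not change $G$.

**Fact 12 (Sudakov–Fernique [16, Theorem 7.2.11])** *Let $A$ and $A'$ be bounded maps from a set into Euclidean spaces, with $\|A(s)-A(s')\|_2\le\|A'(s)-A'(s')\|_2$ for all $s,s'$. Then $\mathbb E\sup_s\langle\gamma,A(s)\rangle\le\mathbb E\sup_s\langle\gamma',A'(s)\rangle$ for standard Gaussian vectors $\gamma,\gamma'$.*

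**Proof (of Theorem 7):** Constants below depend only on $\beta$ and $\tau$.

*Upper bounds in (1) and (2).* Put $u=\sqrt{\ln(2T)/T}$, and use the sets $Y_l$ and $Z_l$ defined above, with $\rho=1$. There are $T$ input features, so the standard bound on a maximum of $2T$ Gaussians gives $G(Y_1)=G(Z_1)\le\sqrt2\beta u$.

If a set $H$ contains $h_0=f(0)\mathbf 1$, then
$$\sup_{h\in H}|\langle\gamma,h\rangle|\le|\langle\gamma,h_0\rangle|+\sup_{h\in H}\langle\gamma,h-h_0\rangle+\sup_{h\in H}\langle-\gamma,h-h_0\rangle .$$
Hence $G(H\cup-H)\le2G(H)+\tau/\sqrt T$. Since $f$ is 1-Lipschitz, Fact 12 yields $G(Y_{l+1})\le\beta(2G(Y_l)+\tau/\sqrt T)$, and so
$$G(Y_{L+1})\le e^{O(L)}u.\tag{4}$$

The tangents of $f$ have slopes in $[0,1]$ and intercepts in $[0,\tau\ln2]$. Thus the coordinates of $Z_l$ are bounded by $B_l$, where $B_1=\beta$ and $B_{l+1}=\beta(B_l+\tau\ln2)$. In particular $B_l=O(\beta^l)$.

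On $[-B_l,B_l]^2$, the function $\varphi$ is 1-Lipschitz in $z$. It is $A_l$-Lipschitz in $c$ with $A_l=B_l/(2\tau)$, because $\partial_c\varphi=f''(c)(z-c)$ and $0\le f''\le1/(4\tau)$. Comparing $\varphi$ with the map $(c,z)\mapsto\sqrt2(A_lc,z)$ in Fact 12 gives $G(H_l)\le\sqrt2(A_l+1)G(Z_l)$. Therefore $G(Z_{l+1})\le O(\beta^{l+1})\max\{G(Z_l),u\}$, and
$$G(Z_{L+1})\le e^{O(L)}\beta^{(L+1)(L+2)/2}\,u.\tag{5}$$

By Fact 8, an equilibrium of loss zero predicts $y$. By Theorems 1 and 2, fitting every labeling thus requires $Y_{L+1}$, respectively $Z_{L+1}$, to contain $\{\pm1\}^T$. Any such set has $G\ge\sqrt{2/\pi}$. Then (4) gives $\ln T=O(L)$, and (5) gives $\ln T\le L^2\ln\beta+O(L)$.

*Lower bound in (2).* Let $T$ be a power of two, and let $x_1,\dots,x_T$ be the columns of a Hadamard matrix with $x_1=\mathbf 1$. Any $y\in\{\pm1\}^T$ equals $\sum_iw_ix_i$ for some $w$ with $\|w\|_2=1$, and hence $\|w\|_1\le\sqrt T$. So $m_1y\in S_1$ for $m_1=\beta/\sqrt T$. Also $\beta^l\mathbf 1\in S_l$ for all $l$, since $f(z)\ge z$.

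If $m_ly\in S_l$, then $S_{l+1}$ contains
$$\frac\beta2\Big(\tfrac12f'(m_ly/2)\beta^l-\tfrac12f'(-m_ly/2)\beta^l\Big)=m_{l+1}y,\qquad m_{l+1}=\frac{\beta^{l+1}}4\tanh\frac{m_l}{4\tau}.$$
Put $\kappa_j=\beta^j/(32\tau)$. Since $\tanh r\ge\frac12\min\{1,r\}$ for $r\ge0$, we have $m_{l+1}\ge\min\{\beta^{l+1}/8,\ \kappa_{l+1}m_l\}$. Thus $m_{L+1}$ is at least the smallest of the numbers
$$m_1\prod_{j=2}^{L+1}\kappa_j\qquad\text{and}\qquad\frac{\beta^i}8\prod_{j=i+1}^{L+1}\kappa_j\quad(2\le i\le L+1).$$
For large $L$, all numbers of the second kind are at least $1$. This is immediate when $\beta^i\ge\max\{8,32\tau\}$, and for the finitely many other $i$ the product tends to infinity. The first number is at least $1$ whenever
$$T\le\beta^{(L+1)(L+2)}(32\tau)^{-2L}.$$
Take the largest such power of two, so that $\ln T=L^2\ln\beta\pm O(L)$. Then every labeling lies in $S_{L+1}$, and Corollary 11 supplies an equilibrium of loss zero.

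For the comparison made after the theorem, note that $\Phi(\hat y)\ge1-2\langle y,\hat y\rangle/T$. Writing $\gamma=y|\gamma|$ with $y$ uniform and applying Jensen's inequality gives
$$\mathbb E_y\min_{\hat y\in Y_{L+1}}\Phi(\hat y)\ge1-\sqrt{2\pi}\,G(Y_{L+1}).$$
For this $T$, the right side is $1-o(1)$ by (4).

*Part (3).* Take any number of examples that have a feature identically equal to $1$, and let protagonist 1 use only that feature. Draw independent fair signs $\xi$ and $\xi'$. Protagonists $1,\dots,L-1$ play the weight $\beta$, protagonist $L$ plays $\xi\beta$, and protagonist $L+1$ plays $\xi'\beta$. Zannis $1,\dots,L-1$ play the tangents at their deterministic inputs, which are best responses. Then $z_L=\xi B\mathbf 1$ for some $B\ge\beta^L$.

On example $t$, zanni $L$ plays the tangent at $\xi B$, lowered by $(1-\xi'y_t)/\beta\ge0$. Its expected utility on each example is
$$\frac{f(B)+f(-B)}2-\frac1\beta\ \ge\ \frac{\beta^L}2-\frac1\beta\ \ge\ \tau\ln2=f(0).$$
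Since $\mathbb Ez_L=0$, no constant action earns more than $f(0)$ per example. The prediction is
$$\hat y_t=\beta\,\mathbb E\Big[\xi'\Big(f(\xi B)-\frac{1-\xi'y_t}{\beta}\Big)\Big]=y_t .$$
The antagonist's best constant action is therefore the zero function, and this leaves every protagonist indifferent. We have obtained a coarse correlated equilibrium of loss zero. ■
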